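\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}

\title{Tolerant testing stabilizer states with a quadratic gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An algorithm receives copies of an $n$-qubit state $\rho$, pure or mixed, and must tell whether its stabilizer fidelity is $(i)$ at least $\eps_1$ or $(ii)$ at most $\eps_2$. Arunachalam and Dutt solved this with $\poly(1/\eps_1)$ copies and $n\cdot\poly(1/\eps_1)$ time when $\eps_2\le\eps_1^C$ for a large constant $C$, and the best explicit exponent since then is $672$. We prove that their theorem holds for \emph{every} $C>2$. We also reach the endpoint $\eps_2=\eps_1^2$ with $N=(1/\eps_1)^{O((\log\log 1/\eps_1)^2)}$ copies and $nN$ time. The main ingredient is a decoding theorem for subspaces: from a set that correlates with a hidden subspace, it builds a sampler for a subspace with essentially the same correlation, using a number of queries independent of the dimension.
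\end{abstract}

{\small\tableofcontents}

\section{Introduction}

\paragraph{Tolerant property testing.} A property tester inspects a small part of a large object and separates objects that have a property from objects that are far from it. A \emph{tolerant} tester~\cite{PRR} must also accept objects that are only close to the property. For the set $\mathsf{Stab}$ of $n$-qubit stabilizer states, closeness is measured by the stabilizer fidelity
$$\calF(\rho)=\max_{\ket\phi\in\mathsf{Stab}}\bra\phi\rho\ket\phi .$$
An \emph{$(\eps_1,\eps_2)$-tester} accepts when $\calF(\rho)\ge\eps_1$ and rejects when $\calF(\rho)\le\eps_2$, each with probability at least $2/3$.

\paragraph{Testing stabilizer states.} Gross, Nezami and Walter~\cite{GNW} handled $\eps_1=1$ by repeating a six-copy test, and Grewal, Iyer, Kretschmer and Liang~\cite{GIKL} extended the analysis to $\eps_1$ above a constant. Arunachalam and Dutt~\cite{AD} reached arbitrarily small $\eps_1$, provided that $\eps_2\le\eps_1^C$ for a universal constant $C$. Their tester uses $\poly(1/\eps_1)$ copies and time linear in $n$. Polynomial gaps were also obtained in~\cite{ABD,BvDH,MT}, and for mixed inputs in~\cite{IL}. These analyses lose a large power of $\eps_1$ when they apply the polynomial Freiman--Ruzsa (PFR) theorem~\cite{GGMT}. The smallest explicit exponent that we know of is $672$, due to Bao, van Dordrecht and Helsen~\cite{BvDH}.

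Learning algorithms give a second route, with a number of copies that grows with $n$. The stabilizer bootstrapping algorithm of Chen, Gong, Ye and Zhang~\cite{CGYZ} handles every gap, with a factor $(1/\eps_1)^{O(\log 1/\eps_1)}$ in its cost. The learner of Arunachalam, Dutt, Grewal and Gupte~\cite{ADGG} runs in polynomial time, and the stabilizer state that it finds has fidelity $\eps_1^C$ for an unspecified constant $C$. A recent survey~\cite{BCDG} names the restriction on the gap as the main limitation of the known tester. This leads to the question
\begin{quote}\begin{center}
\emph{How small a gap can be resolved efficiently, with a number of copies independent of $n$?}
\end{center}\end{quote}

\subsection{Main result}
We show that any exponent above $2$ can be resolved in polynomial time, and the exponent $2$ itself in slightly more than polynomial time. Logarithms are binary and $\log^+x=\max(0,\log x)$.

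\begin{theorem}\label{thm:main}
Let $0\le\eps_2<\eps_1\le1$. There is an $(\eps_1,\eps_2)$-tester for arbitrary $n$-qubit mixed states that uses
$$N=\poly\Big(\frac1{\eps_1-\eps_2}\Big)\cdot\Big(\frac2{\eps_1}\Big)^{O(E)}$$
copies and $O(nN)$ quantum and classical gates, where
\begin{enumerate}[$(i)$]
\item $E=\log^2(2/\eta)$ if $\eps_2\le\eps_1^{2+\eta}$ with $0<\eta\le1$;
\item $E=(\log\log(4/\eps_1))^2+\log^+(\eps_2/\eps_1^2)$ in all cases.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

Suppose that $\eps_1\le0.99$ and $\eps_2\le\eps_1^2$, so that $\eps_1-\eps_2\ge\eps_1/100$. Part $(i)$ is then the main theorem of~\cite{AD} with ``there is a constant $C$'' replaced by ``for every constant $C>2$''. Part $(ii)$ covers $C=2$ exactly. There the exponent $\log(1/\eps_1)$ in the cost of~\cite{CGYZ} drops to $(\log\log(1/\eps_1))^2$, the number of copies no longer depends on $n$, and the time is linear in $n$.

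We do not obtain polynomial time at $C=2$. The degree of our polynomial is also far larger than the degree $12$ that~\cite{BvDH} achieves for its much wider gap.

\begin{table}[h]\small\centering
\begin{tabular}{|c|c|c|c|}\hline
 & $\eps_2$ & Copies & Time\\\hline
\cite{AD} & $\tau^C$, some large $C$ & $\poly(1/\tau)$ & $n\cdot\poly(1/\tau)$\\\hline
\cite{BvDH} & $c\,\tau^{672}$ & $O(\tau^{-12})$ & $O(n\tau^{-12})$\\\hline
\cite{CGYZ} & $\tau/2$ & $n\cdot(1/\tau)^{O(\log1/\tau)}$ & $n^3\cdot(1/\tau)^{O(\log1/\tau)}$\\\hline
\emph{This work} & $\tau^C$, every $C>2$ & $\poly(1/\tau)$ & $n\cdot\poly(1/\tau)$\\\hline
\emph{This work} & $\tau^2$ & $(1/\tau)^{O((\log\log1/\tau)^2)}$ & $n\cdot(1/\tau)^{O((\log\log1/\tau)^2)}$\\\hline
\end{tabular}
\caption{Tolerant testers for small $\eps_1=\tau$, which may depend on $n$.}
\end{table}

\subsection{A warm up: where the square comes from}
Let $\ket\phi$ have fidelity $\tau$ with $\rho$, and let $L\subseteq\FF_2^{2n}$ be its Lagrangian subspace. Measure the correlation of a distribution $\mu$ with $L$ by $\sum_{x\in L}\sqrt{\mu(x)/|L|}$. The characteristic distribution of $\rho$ has correlation at least $\tau$ with $L$.

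Imagine that we could replace this distribution by the uniform distribution on an isotropic subspace $U$ with the same correlation. If $U$ defines a code with $b$ logical qubits and $U\cap L$ has index $2^s$ in $U$, this says that $2^{-b-2s}\ge\tau^2$. Now measure the Paulis in $U$. Some outcome retains unnormalized fidelity $2^{-s}\tau$; let $w$ be its probability. There are two cases.
\begin{enumerate}
\item If $w2^{-b}\ge\tau^2$, then measuring the logical qubits exhibits a stabilizer state of fidelity $\tau^2$.
\item Otherwise $(2^{-s}\tau)^2/w>\tau^2$. The quantity $\calF(\sigma)^2/\Tr\sigma$ of the unnormalized state $\sigma$ has increased, and we start again.
\end{enumerate}
Three obstacles stand between this sketch and a tester. Bell difference sampling does not sample the characteristic distribution. Passing to a subspace by PFR raises the correlation to a large power. Finally, with few copies we cannot obtain a basis of $U$.

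\subsection{Sources, subspace decoding and tolerant testing}

\paragraph{Sources.} We handle distributions through a sampler together with a coin whose bias is proportional to the density. We call such a pair a source. Arunachalam, Dutt, Grewal and Gupte~\cite{ADGG} introduced this form of access. They showed that it survives the sums and fibres of~\cite{GGMT}, and they proved an algorithmic PFR theorem by applying such operations at random and passing to level sets. We use the same framework. Section~\ref{sec:sources} builds a source from copies of $\rho$ by a Metropolis walk. Walks of this kind appear in~\cite{TTCD,ADGG}; ours does not have to mix.

\paragraph{Subspace decoding.} The guarantee in~\cite{ADGG} loses a polynomial factor, which we cannot afford. Section~\ref{sec:decoding} keeps the exponent equal to $1$. The reason is that the logarithm of the correlation with $L$ is essentially preserved on average when a fair coin chooses between a sum and a fibre. This process is Ar\i kan's polarization~\cite{Ari}. We use PFR to show that it converges quickly, so the constants in PFR affect the running time and leave the gap alone. The square-root potential in this argument is adapted from the analysis of polar codes~\cite{GX,GV}. PFR was previously used to prove polarization in~\cite{ASSV}.

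\paragraph{Tolerant testing algorithm.} Section~\ref{sec:tester} measures only $O(\log1/\tau)$ random elements of $U$, which isolates the desired outcome well enough. Each restart multiplies our logarithmic surplus over the target by $3/2$, so there are few restarts. A few rounds of stabilizer bootstrapping~\cite{CGYZ} create the initial surplus when it is needed. The result is a short list of signed Paulis, which we verify with the six-copy test.

\subsection{Discussion and open questions}
\begin{enumerate}
\item \textbf{The endpoint.} Can $\eps_2=\eps_1^2$ be handled in polynomial time?
\item \textbf{Exponents below two.} Applied to phase states, a polynomial-time tester with $C<2$ would detect second-order Reed--Muller codewords of length $2^n$ under random noise of bias $2^{-\beta n}$, for some $\beta>1/4$, in quantum time $2^{O(n)}$. We know no such algorithm, and we prove no lower bound.
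\item \textbf{Fewer copies.} Can the degree of the polynomial number of copies be made small while keeping the gap and the running time of Theorem~\ref{thm:main}$(i)$?
\end{enumerate}

\section{Preliminaries}

\subsection{Notation and lemmas}
For functions on $\FF_2^d$ we write $g*h(z)=\sum_xg(x)h(x+z)$, $\|g\|_1=\sum_x|g(x)|$ and $g(A)=\sum_{x\in A}g(x)$. On subspaces we use the standard metric
$$\dist(V,V')=\dim(V+V')-\dim(V\cap V')=\log\frac{|V||V'|}{|V\cap V'|^2}.$$
Shannon entropy is denoted by $\HH$. A nonnegative integer random variable of mean $\mu$ has entropy at most $\log(e(1+\mu))$.

\begin{fact}\label{fact:sqrt}
If $A\ge0$ and $\Exp A\le a$, then $(\Exp|A-a|)^2\le8a^{3/2}(\sqrt a-\Exp\sqrt A)$.
\end{fact}
\begin{proof}
We have $\Exp(\sqrt A-\sqrt a)^2\le2\sqrt a(\sqrt a-\Exp\sqrt A)$ and $\Exp(\sqrt A+\sqrt a)^2\le4a$. Apply Cauchy--Schwarz.
\end{proof}

\subsection{Results from additive combinatorics}
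For independent $X,Y$ in $\FF_2^d$, let $\mathsf d[X;Y]=\HH(X+Y)-\frac12\HH(X)-\frac12\HH(Y)$. We write $\mathsf d[X;X]$ when $Y$ is an independent copy of $X$.

\begin{theorem}[Entropic PFR, {\cite[Theorem 1.8]{GGMT}}]\label{thm:epfr}
For every random variable $X$ in $\FF_2^d$ there is a subspace $V$ whose uniform distribution $U_V$ satisfies $\mathsf d[X;U_V]\le6\,\mathsf d[X;X]$.
\end{theorem}

\begin{theorem}[\cite{BS,Gow,GGMT}]\label{thm:bsg}
If $A\subseteq\FF_2^d$ satisfies $\Pr_{x,x'\in A}[x+x'\in A]\ge\epsilon$, then there is a subspace $V$ with $|V|\le|A|$, one of whose cosets contains at least $(\epsilon/2)^{O(1)}|A|$ points of $A$.
\end{theorem}
The second statement combines the Balog--Szemer\'edi--Gowers theorem with PFR, as in~\cite[Section 4.2]{AD}.

\subsection{Weyl operators, Lagrangian subspaces and filters}
The Hermitian Weyl operators $W_x$, $x\in\FF_2^{2n}$, satisfy $W_xW_{x'}=(-1)^{[x,x']}W_{x'}W_x$, where $[\cdot,\cdot]$ is the symplectic form. Let $V^\perp$ be the symplectic complement of $V$. A subspace is \emph{isotropic} if $V\subseteq V^\perp$ and \emph{Lagrangian} if $V=V^\perp$. The joint eigenvectors of a Lagrangian $L$ are stabilizer states, each of the form $\ket\phi\bra\phi=\Exp_{x\in L}\pm W_x$.

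For a state $\rho$ put $\alpha_x=\Tr(\rho W_x)$. The usual uncertainty relation says that
\begin{equation}\label{eq:unc}
\alpha_x^2+\alpha_{x'}^2\le1\quad\text{whenever }[x,x']=1.
\end{equation}

A \emph{filter} is a product $M$ of projectors $(I\pm W_x)/2$. It can be applied by successive measurements and postselection, with $O(n)$ gates per factor. We extend $\calF$ to positive semidefinite operators by the same formula. Each factor maps a stabilizer state to a multiple, of modulus at most one, of a stabilizer state. Hence
\begin{equation}\label{eq:filter}
\calF(M\rho M^\dagger)\le\calF(\rho).
\end{equation}

\subsection{Characteristic and Weyl distributions}
Define
$$f(x)=\Tr(\rho W_x\rho W_x)\in[0,1],\qquad p=2^{-n}f,\qquad q=p*p.$$
For a pure state, $p$ and $q$ are the characteristic and Weyl distributions. For any given $x$, swap tests estimate $f(x)$.

Let $\widehat u(\xi)=\sum_x(-1)^{[x,\xi]}u(x)$. The identity $\sum_x(-1)^{[x,\xi]}W_x\rho W_x=2^n\alpha_\xi W_\xi$ gives $\widehat p(\xi)=\alpha_\xi^2$ and $\widehat q(\xi)=\alpha_\xi^4$. In particular $p$ and $q$ are probability distributions, and every subspace $Y$ satisfies
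\begin{equation}\label{eq:dual}
q(Y)=\Exp_{x\in Y^\perp}\alpha_x^4.
\end{equation}
The outcome of a Bell measurement on $\rho^{\otimes2}$ has Fourier coefficients $\pm\alpha_\xi^2$. The sum of two outcomes, called a Bell difference sample, therefore has law $q$.

\begin{lemma}\label{lem:corr}
If $\ket\phi$ is a stabilizer state with Lagrangian $L$, then $\Exp_{x\in L}\sqrt{f(x)}\ge\bra\phi\rho\ket\phi$.
\end{lemma}
\begin{proof}
The number $\sqrt{f(x)}$ is the Frobenius norm of $\sqrt\rho\,W_x\sqrt\rho$. With the signs of $\ket\phi$, these operators average over $L$ to $\sqrt\rho\ket\phi\bra\phi\sqrt\rho$, whose Frobenius norm is $\bra\phi\rho\ket\phi$.
\end{proof}

The six-copy test of~\cite{GNW} draws $x\sim q$, measures $W_x$ on two copies and accepts if the outcomes agree. Its acceptance probability is $\mathsf{acc}(\rho)=\frac12(1+\Exp_{x\sim q}\alpha_x^2)$. The analysis of~\cite{GNW,GIKL} carries over to mixed states in the following form.

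\begin{lemma}\label{lem:six}
For every state, $\mathsf{acc}(\rho)\ge\calF(\rho)^6$ and $\calF(\rho)\ge4\,\mathsf{acc}(\rho)-3$.
\end{lemma}
\begin{proof}
Stabilizer states are accepted with certainty, so the accepting POVM element dominates each $\ket\phi\bra\phi^{\otimes6}$. This gives the first bound.

The set $\{x:\alpha_x^2>1/2\}$ has $q$-mass at least $2\Exp_q\alpha_x^2-1=4\,\mathsf{acc}(\rho)-3$. By~\eqref{eq:unc} it lies in a Lagrangian $L$. By~\eqref{eq:dual} and Parseval, $q(L)\le\Exp_{x\in L}\alpha_x^2=\sum_\chi\bra\chi\rho\ket\chi^2\le\calF(\rho)$, where $\ket\chi$ runs over the eigenbasis of $L$.
\end{proof}

\section{Sources}\label{sec:sources}

\subsection{Definition of sources}
A \emph{source} $(g,m)$ consists of a nonzero function $g:\FF_2^d\to[0,1]$, a number $m\ge\|g\|_1$ called its \emph{mass}, and two randomized procedures:
\begin{itemize}
\item a \emph{coin}, which on input $x$ returns $1$ with probability $g(x)$ and $0$ otherwise;
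\item a \emph{sampler}, which returns each $x$ with probability $g(x)/m$ and otherwise fails.
\end{itemize}
Our algorithms never need to know $m$.

For a subspace $L$, an \emph{$L$-core} of the source is a nonempty set $T$, contained in one coset of $L$, on which $g\ge1/2$. Its \emph{defect} is
$$\df(T)=\log\frac{2m}{|T|}+\log\frac{|L|}{|T|}.$$
Both terms are nonnegative. Thus a defect of $O(k)$ forces $m$, $|T|$ and $|L|$ to agree up to factors $2^{O(k)}$. As an example, $V\cap L$ is an $L$-core of $(1_V,|V|)$ with defect $\dist(V,L)+1$. Cores appear only in the analysis.

\subsection{Operations on sources}
The following operations, which we call \emph{moves}, are variants of those in~\cite{ADGG}.

\begin{lemma}\label{lem:moves}
Let $(g_1,m_1),(g_2,m_2)$ be sources, possibly equal, and let $j\ge1$ be an integer. Each source below can be implemented with $O(j)$ calls to the given sources per call.
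\begin{enumerate}[$(i)$]
\item \textbf{Amplify.} The source $(1-(1-g_1)^j,\,jm_1)$. Its function is at least $1/2$ wherever $g_1\ge1/j$.
\item \textbf{Retry.} A source $(g_1,m')$ with $m'\le\|g_1\|_1+m_1/j$.
\item \textbf{Sum.} A source $(g_+,jm_2)$ with $g_+\le j\,(g_1*g_2)/m_1$, and with $g_+\ge1/2$ wherever $g_1*g_2\ge m_1/j$.
\item \textbf{Fibre.} A label is drawn once, and equals $z$ with probability $g_1*g_2(z)/(m_1m_2)$; with the remaining probability the move fails. The result is a source $(g_-,m_-)$ with $m_-\le3(g_1*g_2(z)+m_1/j)$, and with $g_-(x)\ge1/2$ whenever $g_1(x),g_2(x+z)\ge1/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
$(i)$ The coin is the OR of $j$ coins. To sample, draw $x$ from the old sampler, choose $i\in\{0,\dots,j-1\}$ uniformly, and keep $x$ if $i$ coins at $x$ all return $0$. This returns $x$ with probability $\frac{g_1(x)}{jm_1}\sum_{i<j}(1-g_1(x))^i=\frac{1-(1-g_1(x))^j}{jm_1}$.

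$(ii)$ Return the first success in $j$ attempts. With $\beta=\|g_1\|_1/m_1$, the success probability is $\|g_1\|_1/m'=1-(1-\beta)^j\ge j\beta/(1+j\beta)$.

$(iii)$ First build $((g_1*g_2)/m_1,\,m_2)$. Its sampler adds a sample from each source. Its coin at $x$ draws $x'$ from the first source and flips the second coin at $x+x'$, returning $0$ if the draw fails. Then amplify by $j$.

$(iv)$ Let $z$ be the sum of a sample from each source. The source $(g_1(\cdot)g_2(\cdot+z),\,m_1)$ is obtained by multiplying coins and by rejection sampling, and its function has $\ell_1$ norm $g_1*g_2(z)$. Retry $j$ times and amplify by $3$, using $1-(3/4)^3>1/2$.
\end{proof}

\subsection{Building a source using copies}

\begin{lemma}\label{lem:base}
Let $\calF(\rho)\ge\tau>0$ and $\ell=\log(4/\tau)$, and let $L$ be the Lagrangian of a closest stabilizer state. For every $\delta\in(0,1)$ there is a list of $O(\ell)$ sources with the following properties. Each call to one of them can be simulated within total variation distance $\delta$ using $\poly(2/(\tau\delta))$ copies and $n\cdot\poly(2/(\tau\delta))$ gates. One of them has an $L$-core of defect at most $2\log(1/\calF(\rho))+O(\log\ell)$.
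\end{lemma}
\begin{proof}
Put $\beta=\tau^2/12$ and $\theta=\beta^8/2$. Choose an integer $t=\poly(2/(\tau\delta))$ such that $\epsilon:=(8/t)^{1/4}\le\min(\beta\theta,\delta')$, where $\delta'=(\tau\delta/2)^{O(1)}$ is fixed at the end. Let $r=p*f=2^nq$ and $h=q*f$. Both take values in $[0,1]$. Inner products in this proof are in $L^2(p)$.

\emph{Step 1: the walk.} Draw $x\sim q$, keep it with probability $f(x)$, and otherwise fail. This has law $p\cdot r$. Then repeat the following $t$ times: draw $z\sim q$ and move from $x$ to $x+z$ with probability $f(x+z)/2$.

A step from $x$ to $x'\ne x$ has probability $\frac12r(x+x')p(x')$. The walk is lazy and reversible with respect to $p$, so its operator $P$ is self-adjoint with spectrum in $[0,1]$. The endpoint has the subprobability law $\nu=p\cdot u$, where $u=P^tr$ takes values in $[0,1]$. Since $(1-s)s^{2t}\le1/(2t)$ on $[0,1]$,
\begin{equation}\label{eq:dirichlet}
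\sum_{x,x'}p(x)p(x')r(x+x')\,(u(x)-u(x'))^2=4\langle u,(I-P)u\rangle\le2/t.
\end{equation}

\emph{Step 2: evaluating its density.} Let $h_2=\nu*\nu*f$ and $w=\sqrt{h\,h_2}$. The weights $p(x)p(x_1)p(x_2)f(x+x_1+x_2)$ have total mass at most one, and their marginal on $(x,x_i)$ is $p(x)p(x_i)r(x+x_i)$. Also
$$|u(x_1)u(x_2)-u(x)^2|\le|u(x_1)-u(x)|+|u(x_2)-u(x)|.$$
Cauchy--Schwarz and~\eqref{eq:dirichlet} now give $\Exp_p|h_2-u^2h|\le\sqrt{8/t}$. Since $|w-uh|\le|h_2-u^2h|^{1/2}$, we obtain
\begin{equation}\label{eq:w}
\Exp_{x\sim p}|w(x)-u(x)h(x)|\le\epsilon.
\end{equation}

Define $g=f\cdot\min(1,w/\theta)$, so that $\|g\|_1\le2^n$. Draw $x\sim\nu$ and keep it with probability $h(x)\theta/\max(\theta,w(x))$. By~\eqref{eq:w}, the resulting law is within $\epsilon$ of $\theta g/2^n$ in $\ell_1$.

At every given point, $f$ can be estimated by swap tests. The functions $h$ and $h_2$ are averages of $f$ over Bell difference samples and over runs of the walk, with failures counted as $0$. So every probability used above can be estimated to inverse-polynomial accuracy at polynomial cost. It follows that both procedures of the source $(g,2^n/\theta)$ can be simulated within distance $2\delta'$.

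\emph{Step 3: little is lost on $L$.} We claim that every $B\subseteq L$ satisfies
\begin{equation}\label{eq:spread}
\langle1_B,h\rangle\ge p(B)^4,\qquad\langle1_B,u\rangle\ge p(B)^6.
\end{equation}
Write $p_B=p\cdot1_B$. Then $\langle1_B,h\rangle\ge2^n\sum_x(p_B*p_B)(x)^2\ge p(B)^4$, because $p_B*p_B$ is supported on the $2^n$ points of $L$.

For the second bound let $v=P^t1_B$ and $\pi=p\sqrt v$. The operator $P^t$ is positive semidefinite and fixes constants, so $\pi(L)\ge\langle v,1_B\rangle\ge p(B)^2$. Symmetrizing in $x,x'$ and using the AM--GM inequality,
\begin{align*}
\langle1_B,u\rangle=\langle v,r\rangle
&\ge\sum_{x,x'}\pi(x)\pi(x')f(x+x')=2^{-n}\sum_\xi\alpha_\xi^2\,\widehat\pi(\xi)^2\\
&\ge2^{-n}\sum_\xi\alpha_\xi^4\,\widehat\pi(\xi)^2=2^n\sum_x(p*\pi)(x)^2\ge p(L)^2\pi(L)^2\ge p(B)^6.
\end{align*}

By~\eqref{eq:spread} and~\eqref{eq:w}, each of the sets $\{h<\beta^3\}$, $\{u<\beta^5\}$ and $\{|w-uh|>\theta\}$ meets $L$ in $p$-mass at most $\beta$. Outside these sets $w\ge\theta$, and hence $g=f$. Lemma~\ref{lem:corr} and Cauchy--Schwarz give
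$$\Exp_{x\in L}\sqrt{g(x)}\ge\calF(\rho)-\sqrt{3\beta}\ge\calF(\rho)/2.$$

\emph{Step 4: the core.} Pointwise, $\sqrt g\le\tau/4+\sum_{i=0}^{\lceil2\ell\rceil}2^{(1-i)/2}\,1[g\ge2^{-i}]$. So for some $i$ in this range, the set $T=\{x\in L:g(x)\ge2^{-i}\}$ satisfies $2^{-i/2}|T|/2^n\ge\calF(\rho)/O(\ell)$.

Retry $\lceil1/\theta\rceil$ times and amplify by $2^i$. The new source has mass at most $2^{n+1+i}$, and $T$ is an $L$-core with the stated defect. Our list contains this source for each $i$. Each call to it uses $\poly(2/\tau)$ calls to $(g,2^n/\theta)$, which determines $\delta'$.
\end{proof}

\section{A decoding theorem for subspaces}\label{sec:decoding}
This section is entirely classical, and its goal is the following theorem.

\begin{theorem}\label{thm:decode}
There are constants $C_0,c_0>0$ with the following property. Let $k\ge2$, $C_0\log^2k\le S\le k$ and $\lambda=\log(2k/S)$. Suppose that a source on $\FF_2^d$ has an $L$-core of defect $k_0\le k$, for an unknown subspace $L$. Given $k$ and $S$, a randomized algorithm constructs, with probability at least $2^{-O(k\lambda)}$, a sampler that returns each element of some subspace $V$ with probability at least $c_0/|V|$, where
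$$\dist(V,L)\le k_0+S+O(1).$$
The construction and each run of the sampler take $2^{O(k\lambda)}$ calls and $d\cdot2^{O(k\lambda)}$ further time.
\end{theorem}

The algorithm makes moves at random. A \emph{random $k$-move} chooses uniformly a type from Lemma~\ref{lem:moves}, operands among the sources built so far, and a power of two $j\le2^{Ck}$, where $C$ is a large absolute constant. We make $O(\log k)$ such moves for each value of $k$. Any prescribed type, operands and $j$ are therefore chosen with probability at least $2^{-O(k)}$. Each move multiplies the cost of a call by at most $2^{O(k)}$.

We need a measure of how far a core is from an affine subspace. For $X$ uniform on $T$ and a subspace $V$, let
$$a_V(T)=\HH(X\bmod V),\qquad b_V(T)=a_V(T)+\log|V|-\log|T|.$$
Note that $b_V(T)=\log|V|-\HH(X\mid X\bmod V)\ge0$. Define
$$y(T)=\min_V\Big(\sqrt{a_V(T)}+\sqrt{b_V(T)}\Big).$$
If $T$ has density $2^{-D}$ in a coset of some subspace, then $y(T)^2\le D$. Since $a_V(T)+b_V(T)=2\,\mathsf d[X;U_V]$, Theorem~\ref{thm:epfr} gives
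\begin{equation}\label{eq:y}
y(T)^2\le24\,\mathsf d[X;X].
\end{equation}

The proof has three parts.
\begin{enumerate}
\item When $y$ is large, a move shrinks it by a constant factor at almost no cost in defect, on average.
\item When $y$ is small, either the defect can be decreased or the source is close to a subspace.
\item One potential function controls both kinds of progress.
\end{enumerate}

\subsection{Proving item 1: Polarizing the core}

\begin{lemma}\label{lem:polar}
There are constants $c\in(0,1)$ and $C_1\ge1$ with the following property. Let $k\ge2$ and $\kappa\ge0$. Let $T$ be an $L$-core of $(g,m)$ with $\df(T)+\kappa y(T)\le3k$ and $y(T)^2\ge C_1\log k$. With probability at least $2^{-O(k)}$, a random $k$-move yields a source with an $L$-core $T'$ such that
$$\df(T')+\frac{\kappa}{1-c}\,y(T')\le\df(T)+\kappa\,y(T)+C_1\log k.$$
\end{lemma}
\begin{proof}
We analyze an ideal experiment that knows $T$, and then compare it with a random move.

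\emph{The ideal experiment.} Let $X,X'$ be independent and uniform on $T$, and put $Z=X+X'$ and $T_z=T\cap(T+z)$. Then $\Pr[Z=z]=|T_z|/|T|^2$, and given $Z$ the variable $X$ is uniform on $T_Z$. For $z\in T+T$ we have $|T_z|/4\le g*g(z)\le m$. Let
$$i(z)=\Big\lceil\log\frac m{g*g(z)}\Big\rceil\ge0.$$
Choose $J$ uniformly from $\{1,\dots,|T_Z|\}$ and put $\Lambda=(i(Z),J)$. The pair $(Z,J)$ is uniform on a set of size $|T|^2$. Given $\Lambda$, the variable $Z$ is therefore uniform on
$$T^\Lambda=\{z\in T+T:\ i(z)=i(Z),\ |T_z|\ge J\}.$$
Set $j=2^{i(Z)}$ and let a fair coin choose between two moves on two copies of the source:
\begin{itemize}
\item the fibre with label $Z$, which has mass $m'\le9m/j$ and $L$-core $T'=T_Z$;
\item the sum, which has mass $m'=jm$ and $L$-core $T'=T^\Lambda$.
\end{itemize}

\emph{The defect is nearly preserved.} Since $Z\in L$,
\begin{equation}\label{eq:doubling}
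\Exp\log\frac{|T|}{|T_Z|}=\HH(Z)-\log|T|=\mathsf d[X;X]\le\log\frac{|L|}{|T|}.
\end{equation}
Let $I=\lfloor\log(|T|/J)\rfloor\ge0$. By~\eqref{eq:doubling} and the bound $\Exp\log J\ge\Exp\log|T_Z|-\log e$, both $i(Z)$ and $I$ have mean at most $3k+2$. So both have entropy $O(\log k)$.

Given $I$, the variable $J$ takes at most $|T|2^{-I}$ values, and $|T|2^{-I}\le2J\le2|T_Z|$. Hence $\HH(\Lambda)\le\Exp\log|T_Z|+\iota$, where $\iota$ is a fixed constant times $\log k$. It follows that
$$\Exp\log|T^\Lambda|=2\log|T|-\HH(\Lambda)\ge2\log|T|-\Exp\log|T_Z|-\iota.$$
Thus $\Exp\log|T'|\ge\log|T|-\iota/2$. Also $\Exp\log m'\le\log m+\log3$, and so
\begin{equation}\label{eq:def}
\Exp\df(T')\le\df(T)+\iota+2.
\end{equation}

\emph{The quantity $y$ contracts.} Let $V$ attain $y=y(T)$. Write $a,b$ and $a',b'$ for the values of $a_V,b_V$ at $T$ and at $T'$, and let a bar denote reduction modulo $V$. Then
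$$2\Exp a'=\HH(\bar Z\mid\Lambda)+\HH(\bar X\mid Z)\le\HH(\bar Z)+\HH(\bar X\mid\bar Z)=2a,$$
and consequently $\Exp b'\le b+\iota$.

On the other hand $|a'-a|+|b'-b|\ge\big|\log|T'|-\log|T|\big|$. Considering only the fibre move and using~\eqref{eq:doubling} and~\eqref{eq:y}, we get
$$\Exp|a'-a|+\Exp|b'-(b+\iota)|\ge\tfrac12\mathsf d[X;X]-\iota\ge y^2/48-\iota\ge y^2/50$$
when $C_1$ is large. One of the two expectations is at least $y^2/100$, and both $a$ and $b+\iota$ are at most $2y^2$. Apply Fact~\ref{fact:sqrt} to that term and Jensen's inequality to the other. With $c=10^{-6}$ and $C_1$ large,
\begin{equation}\label{eq:contract}
\Exp y(T')\le\Exp\sqrt{a'}+\Exp\sqrt{b'}\le y+\sqrt\iota-4cy\le(1-c)y.
\end{equation}

\emph{Comparison with a random move.} By~\eqref{eq:def} and~\eqref{eq:contract}, the nonnegative variable $\df(T')+\frac\kappa{1-c}y(T')$ has mean at most $\mu=\df(T)+\kappa y+\iota+2=O(k)$. Call an outcome good if this variable is at most $\mu+1$. Good outcomes satisfy the conclusion, and by Markov's inequality they have probability $\Omega(1/k)$.

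In a good outcome $\df(T')=O(k)$, so $m'$, $|L|$ and $m$ agree up to factors $2^{O(k)}$. Hence $j\le2^{O(k)}$. If some sum outcome is good, a random move selects it with probability $2^{-O(k)}$. Otherwise the good outcomes are fibres. A fibre move draws the label $z$ with probability
$$\frac{g*g(z)}{m^2}\ge\frac{|T|^2}{4m^2}\Pr[Z=z]\ge2^{-O(k)}\Pr[Z=z],$$
and it chooses the matching $j$ independently with probability $2^{-O(k)}$. Summing over the good labels finishes the proof.
\end{proof}

\subsection{Proving item 2: Dense cores}

\begin{lemma}\label{lem:dense}
There is a constant $C_2\ge1$ with the following property. Let $k\ge2$ and $1\le D\le G\le k$, with $G$ an integer. Let $T$ be an $L$-core of $(g,m)$ with $\df(T)\le2k$ and $y(T)^2\le D$. With probability at least $2^{-O(k)}$, at most two random $k$-moves yield a source that has one of the following:
\begin{enumerate}[$(a)$]
\item an $L$-core $T'$ with $\df(T')\le\df(T)-G+C_2D$ and $y(T')^2\le C_2D$;
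\item a $V$-core of defect at most $C_2G$, for a subspace $V$ with $\dist(V,L)\le\df(T)+C_2G$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_0$ attain $y(T)$, with values $a,b\le D$. Some coset of $V_0$ meets $T$ in a set $T_1$ of size at least $2^{-a}|T|=2^{-b}|V_0|$. Put $L_1=V_0\cap L$. Then $T_1$ has density at least $2^{-D}$ in a coset of $L_1$, and $|L_1|\ge2^{-D}|T|$. In this proof, \emph{dense} means of density $2^{-O(D)}$ in a coset of $L_1$.

\emph{Claim.} Suppose that a source $(g',m')$ with $m'\le2^Gm$ has a dense core $T_2$. Then either a fibre move achieves $(a)$ with probability $2^{-O(k)}$, or $g*g'\ge2^{-G}m$ on a dense set.

To see this, let $z$ range over the coset containing $T_1+T_2$. The average density of $T_1\cap(T_2+z)$ is the product of the densities of $T_1$ and $T_2$. So there is a dense set of labels $z$ for which $T_1\cap(T_2+z)$ is dense. If at least half of them satisfy $g*g'(z)\ge2^{-G}m$, the second alternative holds.

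Otherwise, take the fibre with $j=2^G$ at any of the remaining labels. It has mass at most $6\cdot2^{-G}m$ and the dense core $T_1\cap(T_2+z)$, which gives $(a)$. Each such label has $g*g'(z)\ge2^{-O(D)}|L_1|$. One of them is therefore drawn with probability at least $2^{-O(D)}|L_1|^2/(mm')\ge2^{-O(k)}$. This proves the claim.

Apply the claim with $g'=g$ and $T_2=T_1$. In the second alternative, the sum move with $j=2^G$ gives a source $(g',2^Gm)$ with a dense core and with $g'\le2^G(g*g)/m$. Apply the claim to this source. If the second alternative holds again, then
$$g*g*g\ge4^{-G}m^2\quad\text{on a dense subset of some coset }\zeta\in\FF_2^d/L_1.$$
We show that this gives $(b)$.

Let $\bar g:\FF_2^d/L_1\to[0,1]$ be the average of $g$ over cosets, and put $\bar m=m/|L_1|\ge\|\bar g\|_1$. In the quotient, $\bar g*\bar g*\bar g(\zeta)\ge\epsilon\bar m^2$ with $\epsilon=2^{-O(G)}$. The set $A=\{\bar g\ge\epsilon/6\}$ has size at most $6\bar m/\epsilon$. Triples with an entry outside $A$ contribute at most $\epsilon\bar m^2/2$ to the convolution. So at least $\epsilon\bar m^2/2$ triples from $A$ sum to $\zeta$.

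In particular $|A|\ge\bar m\sqrt{\epsilon/2}$, and $A+\zeta$ satisfies the hypothesis of Theorem~\ref{thm:bsg} with parameter $\epsilon^3/72$. Lifting the resulting subspace to $\FF_2^d$, we obtain $V\supseteq L_1$ and a point $x_0$ with
$$|V|\le2^{O(G)}m,\qquad g(x_0+V)\ge2^{-O(G)}m.$$
Since $V\cap L\supseteq L_1$, we have $\dist(V,L)\le\log(|V||L|/|L_1|^2)\le\df(T)+O(G)$.

The average of $g$ on $x_0+V$ is at least $2/j$ for some power of two $j=2^{O(G)}$. So $g\ge1/j$ on at least a $1/j$ fraction of this coset. After amplifying by $j$, these points form a $V$-core. Its defect is $O(G)$, because $|V|\ge g(x_0+V)\ge2^{-O(G)}m$.
\end{proof}

\subsection{Proving item 3: One pass}

\begin{proposition}\label{prop:pass}
Under the hypotheses of Theorem~\ref{thm:decode}, the following holds with probability at least $2^{-O(k\lambda)}$. A sequence of $O(\lambda)$ random $k$-moves, of uniformly random length, ends in a source with a $V$-core of defect at most $k_1$, where $V$ is a subspace, $k_1$ is an integer and
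$$\dist(V,L)+4k_1\le k_0+S.$$
\end{proposition}
\begin{proof}
Fix the constants
$$B=4/c,\quad C_3=1+C_2+B\sqrt{2C_2},\quad C_4=C_2(C_3+1)+1,\quad\vartheta=\min\{c/2,\,1/(5C_4)\},$$
and the scales
$$D_0=\frac{S}{2(1+B+1/\vartheta)},\qquad D_t=(1+\vartheta)^tD_0.$$
We take $C_0$ large in terms of these constants, so that $D_0\ge C_1\log k\ge1$. We exhibit $O(\lambda)$ steps, each of conditional probability $2^{-O(k)}$, that reach the goal.

\emph{First stage.} Initially $y^2\le k$, because the core has density at least $2^{-k}$ in a coset of $L$. While $y^2>D_0$, apply Lemma~\ref{lem:polar}, using $\kappa_s=(1-c)^{-s}D_0/\sqrt k$ in step $s=0,1,\dots$. After $s$ steps the current core satisfies
$$\df+\kappa_sy\le k_0+D_0+sC_1\log k.$$
Let $s_0=O(\lambda)$ be the least integer with $\kappa_{s_0}\sqrt{D_0}>2k$. For large $C_0$ we have $s_0C_1\log k\le S/2$. The right-hand side above is then at most $2k$ for all $s\le s_0$. So the lemma remains applicable, and $y^2\le D_0$ is reached within $s_0$ steps. At that point $\df\le k_0+D_0+S/2$.

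\emph{Second stage.} In round $t=0,1,\dots$ we maintain the invariant
\begin{equation}\label{eq:inv}
\Psi_t:=\df+B\sqrt{D_t}\,y\ \le\ k_0+S-D_t/\vartheta.
\end{equation}
It holds for $t=0$ by the choice of $D_0$. Since $(D_{t+1}-D_t)/\vartheta=D_t$, it is preserved whenever $\Psi_{t+1}\le\Psi_t-D_t$. It also forces $D_t\le2\vartheta k$, so it can hold for only $O(\lambda)$ rounds.

If $y^2>D_t$, apply Lemma~\ref{lem:polar} with $\kappa=(1-c)B\sqrt{D_{t+1}}\le(1-c/2)B\sqrt{D_t}$. This gives
$$\Psi_{t+1}\le\Psi_t-\tfrac c2BD_t+C_1\log k\le\Psi_t-D_t.$$

If $y^2\le D_t$, apply Lemma~\ref{lem:dense} with $D=D_t$ and $G=\lceil C_3D_t\rceil\le C_4D_t\le k$. In case $(a)$,
$$\Psi_{t+1}\le\Psi_t-C_3D_t+C_2D_t+B\sqrt{2C_2}\,D_t=\Psi_t-D_t.$$
Hence case $(b)$ occurs within $O(\lambda)$ rounds. When it does, set $k_1=\lceil C_2G\rceil\le C_4D_t$. Then~\eqref{eq:inv} gives $\dist(V,L)+4k_1\le\Psi_t+5C_4D_t\le k_0+S$.
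\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:decode}]
Apply Proposition~\ref{prop:pass} to obtain $V_1$ and $k_1\le k/2$. Let $k_*\ge2$ be a constant such that $C_0\log^2x\le x$ for all $x\ge k_*$. While $k_i\ge k_*$, apply the proposition to the current source, with hidden subspace $V_i$ and with $k=S=k_i$. The algorithm guesses each integer $k_i$. We obtain
$$\dist(V_{i+1},V_i)+4k_{i+1}\le2k_i.$$
Thus $k_{i+1}\le k_i/2$, and the last subspace $V_r$ satisfies
$$\dist(V_r,L)\le\dist(V_1,L)+2\sum_ik_i\le\dist(V_1,L)+4k_1\le k_0+S.$$
These later passes have $\lambda=1$. Together they change the success probability and the cost of a call by a factor $2^{O(k+\sum_ik_i)}=2^{O(k)}$.

The last source has a $V_r$-core $T$ of defect below $k_*$. Its sampler returns each point of $T$ with probability at least $2^{-k_*}/|T|$, and $T$ has density $\beta\ge2^{-k_*}$ in a coset of $V_r$. Our sampler outputs the sum of four samples.

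We conclude by Bogolyubov's argument. Let $\mu$ be uniform on a translate of $T$ inside $V_r$. Its Fourier coefficients on $V_r$ satisfy $\sum_\chi\widehat\mu(\chi)^2=1/\beta$. Let $V\subseteq V_r$ be the common kernel of the at most $2/\beta^2$ characters with $\widehat\mu(\chi)^2\ge\beta/2$. For $x\in V$,
$$\mu*\mu*\mu*\mu(x)=\frac1{|V_r|}\sum_\chi\widehat\mu(\chi)^4\chi(x)\ge\frac1{2|V_r|}.$$
Since $V$ has bounded codimension in $V_r$, the theorem follows.
\end{proof}

\section{Tolerant testing algorithm}\label{sec:tester}
The tester searches for a filter that turns $\rho$, with noticeable probability, into a state that is almost a stabilizer state. Progress on the unnormalized filtered state $\sigma$ is measured by
$$\Phi(\sigma)=\calF(\sigma)^2/\Tr\sigma.$$
There are two kinds of rounds. Whenever an analysis splits into cases, the algorithm guesses the case with a fair coin.

\subsection{Projection rounds}

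\begin{lemma}\label{lem:project}
There is a constant $C_5\ge3$ with the following property. Let $\calF(\rho)\ge\tau$, $\ell=\log(4/\tau)$ and $C_5\log^2\ell\le S\le3\ell$. For some $N_1=2^{O(\ell\log(2+\ell/S))}$, a procedure with $N_1$ copies and $nN_1$ gates outputs a filter $M$ with $O(\ell)$ factors. With probability at least $1/N_1$, the operator $\sigma=M\rho M^\dagger$ satisfies one of the following:
\begin{enumerate}[$(a)$]
\item $\Phi(\sigma)\ge2^{S/2}\Phi(\rho)$;
\item $\calF(\sigma)\ge2^{-S}\Phi(\rho)$ and $\Tr\sigma\le1.01\,\calF(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $F=\calF(\rho)$ be attained by $\ket\phi$, with Lagrangian $L$. Note that $\Phi(\rho)=F^2$. We first treat the sources of Lemma~\ref{lem:base} as exact. Choose one at random and apply Theorem~\ref{thm:decode} with $k=O(\ell)$ and with $S/4$ in place of $S$. For large $C_5$, a successful run gives a sampler for a subspace $V$ with
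$$\dist(V,L)\le2\log(1/F)+S/2-1=O(\ell).$$

\emph{Step 1: an isotropic subspace.} Let $U=V\cap V^\perp$, so that $U^\perp=V+V^\perp$. Counting dimensions gives
$$\dist(U,L)+\dist(U^\perp,L)\le\dist(V,L)+\dist(V^\perp,L).$$
Taking complements is an isometry that fixes $L$, so $\dist(U,L)\le\dist(V,L)$. In particular $\dim(V/U)=\dist(V,U)=O(\ell)$. Write $\dim U=n-b$ and $\dim(U\cap L)=n-b-s$. Then
\begin{equation}\label{eq:bs}
b+2s=\dist(U,L)\le2\log(1/F)+S/2-1.
\end{equation}

The state $\ket\phi$ equals $2^{-s/2}$ times a sum of $2^s$ stabilizer states, each in a joint eigenspace of $U$. By the triangle inequality for $\|\sqrt\rho\,\cdot\|$, one of them, $\ket{\phi'}$, has $\bra{\phi'}\rho\ket{\phi'}\ge2^{-s}F$. Let $\Pi$ project onto its eigenspace, and put $w=\Tr(\Pi\rho)\ge2^{-O(\ell)}$.

\emph{Step 2: approximating $\Pi$ by a short filter.} Run the sampler $t=O(\ell)$ times. At the price of a factor $c_0^t$ in the success probability, we may assume that the outputs are independent and uniform in $V$. Let $V_1$ be their span, and compute $U_1=V_1\cap V_1^\perp$ from their symplectic Gram matrix. Except with probability $2^{O(\ell)-t}$ we have $V_1+U=V$, and then $U_1=V_1\cap U$.

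Every other joint eigenspace of $U$ differs from that of $\Pi$ by a nontrivial character $\chi$ of $U$. If the samples span $V/\ker\chi$, then $\chi$ is nontrivial on $V_1\cap U$. This fails with probability at most $2^{O(\ell)-t}$. The eigenspaces that $V_1\cap U$ does not separate from $\Pi$ therefore have expected total weight at most $2^{O(\ell)-t}$ in $\rho$.

Choose random signs for a basis of $U_1$ and let $\Pi_1$ be the resulting filter. The signs agree with $\Pi$ with probability at least $2^{-t}$. Given any constant $C'$, we can take $t=O(\ell)$ large enough that, by Markov's inequality, with probability at least $2^{-O(\ell)}$,
$$\Pi_1\succeq\Pi\qquad\text{and}\qquad\zeta:=\Tr((\Pi_1-\Pi)\rho)\le2^{-C'\ell}.$$
We take $C'$ large. In particular $\zeta\le w2^{-b}/100$.

\emph{Step 3: the case $w2^{-b}<2^{-S}F^2$.} Output $M=\Pi_1$. It fixes $\ket{\phi'}$, and $\Tr\sigma\le2w$. By~\eqref{eq:bs},
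$$\Phi(\sigma)\ge\frac{2^{-2s}F^2}{2w}\ge2^{S-1-b-2s}\ge2^{S/2}F^2,$$
which is $(a)$.

\emph{Step 4: the case $w2^{-b}\ge2^{-S}F^2$.} We complete $U$ to a Lagrangian using the span of Bell difference samples, in the spirit of~\cite{GIKL2}. Suppose first that the samples come from $\rho'=\Pi\rho\Pi/w$, with Weyl distribution $q'$ and coefficients $\alpha'_x$. By~\eqref{eq:dual} they lie in $U^\perp$. Let $Y$ be the span of the samples drawn so far.

Suppose that $K=(Y+U)^\perp$ is not isotropic. At least three quarters of its elements lie outside $K^\perp$, and the anticommutation graph on these elements is regular of positive degree. By~\eqref{eq:unc}, the average of $(\alpha'_x)^2$ over them is at most $1/2$. So~\eqref{eq:dual} gives $q'(Y+U)\le5/8$, and the next sample enlarges $Y+U$ with probability at least $3/8$. There can be at most $2b$ enlargements. After $12(b+1)$ or more samples, $(Y+U)^\perp$ is therefore isotropic with probability at least $1/2$.

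The algorithm draws $O(\ell)$ such samples from the normalization of $\Pi_1\rho\Pi_1$, which it prepares by postselection. By the gentle measurement lemma, this state is within trace distance $\sqrt{\zeta/w}$ of $\rho'$. For large $C'$, it remains true with probability at least $1/4$ that $Y\subseteq U^\perp$ and that $(Y+U)^\perp$ is isotropic.

Compute a maximal isotropic subspace $J$ of $Y$. Then $J+U$ is maximal isotropic in $Y+U$. Since $Y+U$ contains its own complement, $J+U$ is Lagrangian. So $J$ splits the range of $\Pi$ into $2^b$ stabilizer states, and one of them satisfies $\bra\varphi\rho\ket\varphi\ge w2^{-b}$.

Guess the signs of $\ket\varphi$ on a basis of $J$, which succeeds with probability $2^{-O(\ell)}$, and let $P$ be the corresponding projector. It commutes with $\Pi$ and $\Pi_1$, and $P\Pi=\ket\varphi\bra\varphi$. Output $M=P\Pi_1$. Then $\calF(\sigma)\ge\bra\varphi\rho\ket\varphi\ge2^{-S}F^2$ and $\Tr\sigma\le\bra\varphi\rho\ket\varphi+\zeta$, which gives $(b)$.

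\emph{Simulation error.} With exact sources, the procedure makes at most $N_0$ calls and succeeds with probability at least $1/N_0$. Here $N_0=2^{O(\ell\log(2+\ell/S))}$ does not depend on the parameter $\delta$ of Lemma~\ref{lem:base}. Taking $\delta=1/(2N_0^2)$ leaves success probability $1/(2N_0)$, with $\poly(N_0)$ copies.
\end{proof}

\subsection{Bootstrapping rounds}
The next lemma is a round of stabilizer bootstrapping~\cite{CGYZ}, arranged so that it never collects a basis of $L$. The hyperplane estimate in its proof is a version of those in~\cite{GIKL,CGYZ}.

\begin{lemma}\label{lem:boot}
Let $\calF(\rho)\ge\tau$ and $\delta\in(0,1)$. A procedure with $\poly(2/(\tau\delta))$ copies and $n\cdot\poly(2/(\tau\delta))$ gates outputs a filter $M$ with $\poly(2/(\tau\delta))$ factors. With probability $\Omega(\tau^4)$, the operator $\sigma=M\rho M^\dagger$ satisfies $\calF(\sigma)=\calF(\rho)$, and either $\Tr\sigma\le0.95$ or $\Tr\sigma\le(1+\delta)\calF(\sigma)$.
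\end{lemma}
\begin{proof}
Let $\ket\phi$ be a closest stabilizer state, with Lagrangian $L$. We first show that every hyperplane $L'\subset L$ satisfies
\begin{equation}\label{eq:hyper}
q(L\setminus L')\ge\tau^4/6.
\end{equation}
After a Clifford change of basis, $\ket\phi=\ket{0^n}$ and $L'=\langle Z_2,\dots,Z_n\rangle$. For $v\in\FF_2^{n-1}$, let $\rho_v=(I\otimes\bra v)\rho(I\otimes\ket v)$. For a Pauli $Q$ on the first qubit, averaging over $L'$ gives
$$p(Q+L')=\tfrac12\sum_v\Tr(\rho_vQ\rho_vQ)\ge\tfrac12\Tr(\rho_0Q\rho_0Q).$$
Taking $Q=I$ gives $p(L')\ge\tau^2/2$.

Write $\rho_0=\frac12(r_0I+r_1X+r_2Y+r_3Z)$. Then $r_0\ge\tau$ and $r_1^2+r_2^2+r_3^2\le r_0^2$. Optimality of $\ket\phi$ gives $r_3\ge|r_1|,|r_2|$, and hence $r_1^2+r_2^2-r_3^2\le r_0^2/3$. Therefore
$$\Tr(\rho_0Z\rho_0Z)=\tfrac12(r_0^2+r_3^2-r_1^2-r_2^2)\ge\tau^2/3.$$
So $p(L\setminus L')\ge\tau^2/6$, and $q(L\setminus L')\ge2p(L')p(L\setminus L')$ proves~\eqref{eq:hyper}.

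Let $\beta=\tau^4/12$ and $A=\{x\in L:|\alpha_x|>0.9\}$. If $q(L\setminus A)\ge\beta$, draw $x\sim q$ and output $(I\pm W_x)/2$ with a random sign. With probability at least $\beta/2$, this filter fixes $\ket\phi$ and $\Tr\sigma\le0.95$.

Otherwise $q(A\setminus L')\ge\beta$ for every hyperplane $L'$, so $A$ spans $L$. By~\eqref{eq:unc}, every $x$ with $|\alpha_x|\ge0.7$ commutes with all of $A$, and hence lies in $L$. Draw $t=\lceil\beta^{-1}\ln(4/(\tau\delta))\rceil$ samples from $q$. Estimate each $|\alpha_x|$ within $0.1$, with total failure probability at most $1/4$, and keep the samples whose estimate is at least $0.8$. The kept samples lie in $L$ and include all the samples in $A$.

Each other vector in the eigenbasis of $L$ agrees with $\ket\phi$ on all the samples in $A$ with probability at most $e^{-\beta t}\le\tau\delta/4$. So with probability at least $3/4$, the vectors that agree have total weight at most $\tau\delta$ in $\rho$. Measure the kept Paulis on one copy and output the filter given by the outcomes. With probability at least $\tau$ these are the signs of $\ket\phi$, and then $\Tr\sigma\le\calF(\rho)+\tau\delta$.

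In both cases the filter is a projector fixing $\ket\phi$, so $\calF(\sigma)=\calF(\rho)$ by~\eqref{eq:filter}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume $\eps_2\ge\eps_1^3/2$. Raising $\eps_2$ to this value preserves the hypothesis of $(i)$ and the value of $E$, and it at most halves the gap $\Delta=\eps_1-\eps_2$. Put
$$\ell=\log(4/\eps_1),\qquad\omega=\min(\eps_1,2\eps_2),\qquad\gamma=1-\eps_2/\omega,\qquad\delta=\gamma/50.$$
Then $\omega\ge\eps_1^3\ge\Delta^3$ and $\Delta/2\le\gamma\le1/2$. Call a filter $M$ a \emph{certificate} if $\sigma=M\rho M^\dagger$ satisfies $\calF(\sigma)\ge\omega$ and $\Tr\sigma\le(1+\delta)\calF(\sigma)$.

\emph{Verifying a filter.} Let $\mathsf{val}(M)=\Tr\sigma\cdot\big(4\,\mathsf{acc}(\sigma/\Tr\sigma)-3\big)$. If $\calF(\rho)\le\eps_2$, then Lemma~\ref{lem:six} and~\eqref{eq:filter} show that every filter has
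$$\mathsf{val}(M)\le\calF(\sigma)\le\eps_2=\omega(1-\gamma).$$
For a certificate, the same lemma gives
$$\mathsf{val}(M)\ge\omega\big(4(1-\delta)^6-3\big)\ge\omega(1-\gamma/2).$$
To separate these cases, first estimate $\Tr\sigma$ within $\omega/4$ and discard $M$ if the estimate is below $\omega/2$. Then estimate $\mathsf{val}(M)$ within $\omega\gamma/5$. This takes $\poly(1/\Delta)$ copies, times a factor logarithmic in the inverse error probability.

\emph{Finding a certificate.} Suppose that $\calF(\rho)\ge\eps_1$. A \emph{trial} starts with $\sigma=\rho$, repeatedly applies Lemma~\ref{lem:boot} or Lemma~\ref{lem:project} to $\sigma/\Tr\sigma$ with $\tau=\eps_1$, and composes the filters. It guesses the number of rounds of each kind.

In a successful trial, $\Phi(\sigma)$ starts at or above $\eps_1^2$ and increases until a certificate appears. Before each round we therefore have
$$\Tr\sigma\ge\Phi(\sigma)\ge\eps_1^2\qquad\text{and}\qquad\calF(\sigma/\Tr\sigma)\ge\sqrt{\Phi(\sigma)}\ge\eps_1.$$
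So both lemmas apply, and postselection prepares a copy of $\sigma/\Tr\sigma$ from at most $\eps_1^{-2}$ copies of $\rho$ on average. We abort a trial if one preparation exceeds this by a large multiple of $\log N$, which changes its success probability negligibly.

A successful bootstrapping round preserves $\calF(\sigma)\ge\eps_1\ge\omega$. It either produces a certificate or multiplies $\Phi$ by at least $1/0.95$. Since $\Phi\le1$, such rounds produce a certificate within $O(\ell)$ steps, with probability $2^{-O(\ell^2)}$. If $\eps_2>\eps_1/2$, we use only these rounds. In that case $\ell\le3+\log^+(\eps_2/\eps_1^2)$, so a trial succeeds with probability $2^{-O(\ell E)}$ for either value of $E$ that applies.

Now suppose that $\eps_2\le\eps_1/2$, so that $\omega=2\eps_2$ and $\delta=1/100$. Let
$$S_0=\max\big\{C_5\log^2\ell,\ \log(\eps_1^2/\omega)\big\},\qquad R=S_0-\log(\eps_1^2/\omega),\qquad\lambda=\log(2+\ell/S_0).$$
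After $O(R+1)$ bootstrapping rounds we have a certificate or $\Phi(\sigma)\ge2^{S_0}\omega$.

We then run projection rounds with $S_i=(3/2)^iS_0$, maintaining $\Phi(\sigma)\ge2^{S_i}\omega$. This invariant implies $S_i\le\log(1/\omega)\le3\ell$. So Lemma~\ref{lem:project} applies, and there are only $O(\lambda)$ rounds. Both $\calF$ and $\Phi$ are homogeneous of degree one, so the conclusions of the lemma hold for unnormalized states as well. Outcome $(a)$ gives the invariant for $i+1$. Outcome $(b)$ gives a new state of fidelity at least $2^{-S_i}\Phi(\sigma)\ge\omega$, and hence a certificate. A trial thus succeeds with probability at least
$$2^{-O(\ell(R+\lambda^2))}.$$

\emph{The exponent.} We always have $\lambda=O(\log\ell)$ and $R\le C_5\log^2\ell+1+\log^+(\eps_2/\eps_1^2)$. So $R+\lambda^2=O(E)$ with $E$ as in $(ii)$.

For $(i)$, the hypothesis gives $\log(\eps_1^2/\omega)\ge\eta\ell-3$. If $\eta\ell\ge2C_5\log^2\ell$, then $R=0$ and $S_0\ge\eta\ell/2$, so $\lambda=O(\log(2/\eta))$. Otherwise $\ell/\log^2\ell<2C_5/\eta$, so $\log\ell=O(\log(2/\eta))$ and the bound for $(ii)$ suffices. Either way, $R+\lambda^2=O(\log^2(2/\eta))$.

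\emph{The tester.} Run $2^{O(\ell E)}$ independent trials, verify each resulting filter, and accept if one of them passes. Choose the verification errors so that they sum to at most $1/6$. If $\calF(\rho)\le\eps_2$, then no filter passes, except with probability $1/6$. If $\calF(\rho)\ge\eps_1$, then some trial finds a certificate with probability at least $5/6$, and the tester accepts with probability at least $2/3$.

The total number of copies is $\poly(1/\Delta)\cdot2^{O(\ell E)}$. The same bound holds for the number of Pauli measurements, Bell measurements, swap tests and operations on $2n$-bit strings, and each of these takes $O(n)$ gates.
\end{proof}

\end{document}
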